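# Diophantine Rates for Finite State Realizations of Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many finite chains realize the same law of observed states and rewards. They share one expected reward, but their robust values differ when each transition may be distorted by a likelihood ratio of at most $C$. We determine how low the robust value of a realization with $k$ states can be. Multiplied by $1-\beta$, where $\beta$ is the discount factor, it exceeds a relative entropy value by $(1-\beta)^{2/3}+\Delta_k$, up to constants and a factor $k^{o(1)}$ in the second term. The rate $\Delta_k$ is explicit and arithmetic. It is of order $k^{-2}$ for commensurable models and can be as slow as $k^{-1+o(1)}$. For almost every model whose transition graph has $d$ independent cycles, it is $k^{-(2d+2)/(2d+1)+o(1)}$.

Keywords: Robust Markov decision processes; finite state realizations; relative entropy; Diophantine approximation.

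## 1 Introduction

Replacing a Markov decision process by a model with few states is a classical way of computing its value [14]. Uğurlu [13] studies this for a decision maker who guards against every transition law with likelihood ratio at most $C$. He bounds the error in terms of the number of states, the discount factor and $C$. Such schemes rest on the idea that a model which imitates the system well has nearly the right value. We ask what happens when the imitation is perfect: *if a chain with $k$ states reproduces the law of the system exactly, how low can its robust value be?*

Under the expectation criterion all such chains have the same value. Under ambiguity, additional states let nature save unused distortion and spend it later. We show that the lowest value $v_k(\beta)$ satisfies, for $\beta$ near one,

$$
c\Big\{(1-\beta)^{2/3}+k^{-2}+e^{-K\sqrt{\log k}}\Delta_k\Big\}\le(1-\beta)v_k(\beta)-g\le K\Big\{(1-\beta)^{2/3}+\Delta_k\Big\}.
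$$

Here $g$ is the worst average reward over a relative entropy ball of radius $\log C$. The quantity $\Delta_k$ measures how well the centered rewards around cycles can be approximated by multiples of one number. The upper bound comes from a realization with one rounded counter, and the lower bound holds for every realization. Already for the two state chain of [13, Example 3.1], the exponent of $k$ is $2$ on a dense set of radii $C\in(1,2)$ and $6/5$ for almost every such radius.

## 2 Decision Model

Let $(S,A,p,r,\beta)$ be a decision model with initial state $x_0$. We take $S$ finite, so that there is no truncation error. We evaluate a fixed stationary policy and omit its action, writing $p(y|x)$ and $r(x,y)$. The set of possible transitions is $E=\{(x,y):p(y|x)>0\}$.

A *realization* $\mathcal M=(Z,\tilde p,z_0,\ell)$ consists of a Markov chain $(Z_n)$ on a finite set $Z$, with kernel $\tilde p$ and initial state $z_0$, and a label map $\ell:Z\to S$. We require $X_n=\ell(Z_n)$ to have the law of the $p$-chain started at $x_0$. States that cannot be reached from $z_0$ are discarded. A transition from $z$ to $z'$ earns $r(\ell z,\ell z')$.

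### 2.1 Uncertainty Ball

As in [13], at state $z$ nature chooses from

$$
\mathcal K_z=\{q\in\mathcal P(Z):q(z')\le C\tilde p(z'|z)\text{ for all }z'\}.
$$

We compare this with a relative entropy ball. Let $\mathcal F$ be the set of probability measures on $E$ whose two marginals agree, and put

$$
D(F)=\sum_{(x,y)\in E}F(x,y)\log\frac{F(y|x)}{p(y|x)},\qquad g=\min\{\langle F,r\rangle:F\in\mathcal F,\ D(F)\le\log C\}.
$$

### 2.2 Value Function

The robust value of $\mathcal M$ is $v(\mathcal M,\beta)=V(z_0)$, where

$$
V(z)=\min_{q\in\mathcal K_z}\sum_{z'}q(z')\big(r(\ell z,\ell z')+\beta V(z')\big).\tag{2.1}
$$

This is a nested Average Value-at-Risk [12]. It equals the least expected discounted reward over stationary kernels $q\le C\tilde p$ [6]. For $k\ge|S|$, we define

$$
v_k(\beta)=\inf\{v(\mathcal M,\beta):\mathcal M\text{ is a realization with at most }k\text{ states}\}.
$$

**Remark 2.1.** We do not assume the condition $\beta C<1$ of [13]. The right side of (2.1) is a $\beta$-contraction for every $C$. In particular, the value in [13, Example 3.1], reported there as infinite, is finite.

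**Remark 2.2.** Over $n$ steps nature's likelihood ratio is at most $C^n$. This underlies the comparison of nested and static risk measures in [15]; see also [5]. For independent rewards, $g$ is the Entropic Value-at-Risk of [1], up to sign. Müller [8] and Rethinasamy and Wilde [10] showed that a correlated auxiliary system, called a catalyst, turns one step constraints into relative entropy constraints. The appearance of $g$ as a limit is a form of their phenomenon, and our contribution is the rate. The general catalyst constructions store blocks of outcomes and have size exponential in the block length [7]. Our realizations have size polynomial in the inverse error, and we find the optimal exponent.

**Remark 2.3.** The proofs use the intertwining criterion of Rogers and Pitman [11] and Esseen's method for concentration functions [3]. The balance behind the exponent $2/3$ is familiar from branching random walks confined to a strip [4]. Diophantine properties of twisted transfer operators also govern mixing rates of flows [2].

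## 3 Finite Dimensional Realizations

**Assumption 3.1.**

(A1) The kernel $p$ is irreducible and $C>1$.

(A2) $g>\min_{F\in\mathcal F}\langle F,r\rangle$.

Unless all cycles have the same mean reward, (A2) holds on a nonempty interval $1<C<C_0$. Below, $h=1-\beta$. The positive constants $c,K$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $(p,r,C)$. They may change from line to line, whereas numbered constants stay fixed.

For $\theta\ge0$, let $\lambda_\theta$ and $b_\theta$ be the Perron root and right Perron vector of $[p(y|x)e^{-\theta r(x,y)}]$. Put

$$
q_\theta(y|x)=\frac{p(y|x)e^{-\theta r(x,y)}b_\theta(y)}{\lambda_\theta b_\theta(x)},
$$

and let $F_\theta\in\mathcal F$ be its stationary edge law. Nonnegativity of relative entropy gives $\theta\langle F,r\rangle+D(F)\ge-\log\lambda_\theta$, with equality at $F_\theta$. Since $D$ is bounded, $\langle F_\theta,r\rangle\to\min_F\langle F,r\rangle$ as $\theta\to\infty$. By (A2), $D(F_\theta)>\log C$ for large $\theta$, while $D(F_0)=0$.

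We therefore fix $\theta>0$ with $D(F_\theta)=\log C$, and write $q_*=q_\theta$ and $F_*=F_\theta$. Then $g=\langle F_*,r\rangle$, and

$$
\xi(x,y):=\log\frac{q_*(y|x)}{Cp(y|x)}=-\theta\big(r(x,y)-g\big)+\log b_\theta(y)-\log b_\theta(x).\tag{3.1}
$$

A *coboundary* is a function on $E$ of the form $f(y)-f(x)$. We have $\langle F_*,\xi\rangle=0$, and $\xi$ is not a coboundary by (A2). Along any path we write $\Sigma_n=\sum_{j<n}\xi(X_j,X_{j+1})$. The rate is defined by

$$
Q_t=\big[q_*(y|x)e^{it\xi(x,y)}\big],\qquad\gamma(t)=|\det(I-Q_t)|,\qquad\Delta_k=\min_{t\ge1}\Big\{\frac{t^2}{k^2}+\frac{\gamma(t)}{t^2}\Big\}.\tag{3.2}
$$

Since $\gamma$ is bounded, $k^{-2}\le\Delta_k\le K/k$.

For $f\in\mathbb R^E$, let $\Pi(f)$ be the logarithm of the Perron root of $[q_*e^f]$. We use the following standard facts (see [9]; periodicity is harmless because the Perron root is simple). The function $\Pi$ is convex, analytic, 1-Lipschitz in the supremum norm and unchanged by adding coboundaries. Moreover, $\Pi(f)\ge\langle F_*,f\rangle$, and for small real or complex $f$,

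$$
\Pi(f)=\langle F_*,f\rangle+\tfrac12\operatorname{Var}(f)+O(|f|^3).\tag{3.3}
$$

The quadratic form $\operatorname{Var}$ is the asymptotic variance under $q_*$. Among real functions it vanishes exactly on constants plus coboundaries.

Choose $|S|-1$ edges of $E$ that form a spanning tree when orientations are ignored. Let $d=|E|-|S|+1$, and identify $\mathbb R^d$ with the functions on $E$ that vanish on the tree. There is a unique $\bar\xi\in\mathbb R^d$ that differs from $\xi$ by a coboundary. Let $\bar F$ be the restriction of $F_*$ to the edges outside the tree. The vectors $\bar\xi$ and $\bar F$ are nonzero and orthogonal, so $d\ge2$. Put

$$
\Theta(m)=\operatorname{dist}(m,\mathbb R\bar\xi)^2+|\langle\bar F,m\rangle|.
$$

**Lemma 3.1.** *Under Assumption 3.1,*

$$
\gamma(t)\asymp\min_{m\in\mathbb Z^d}\big\{|t\bar\xi-2\pi m|^2+|\langle\bar F,m\rangle|\big\},\tag{3.4}
$$

$$
\Delta_k\asymp\min_{m\in\mathbb Z^d\setminus\{0\}}\Big\{\frac{|m|^2}{k^2}+\frac{\Theta(m)}{|m|^2}\Big\}.\tag{3.5}
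$$

*In particular, $\gamma(t)\asymp t^2$ near zero.*

*Proof.* For $\zeta\in[-\pi,\pi]^d$, let $G(\zeta)=|\det(I-[q_*e^{i\zeta}])|$. If $G(\zeta)=0$, the matrix $[q_*e^{i\zeta}]$ fixes a vector $f\ne0$. Start at a state where $|f|$ is largest. Equality in the triangle inequality and irreducibility give $f(x)=e^{i\zeta(x,y)}f(y)$ on every edge. The tree edges force $f$ to be constant, so $\zeta=0$.

Near zero we have $G(\zeta)\asymp|\Pi(i\zeta)|$. The form $\langle\bar F,\zeta\rangle^2+\operatorname{Var}(\zeta)$ is positive definite on $\mathbb R^d$. Hence (3.3) and compactness give $G(\zeta)\asymp|\zeta|^2+|\langle\bar F,\zeta\rangle|$ on the cube. Take $\zeta=t\bar\xi-2\pi m$ in the cube. Then $G(\zeta)=\gamma(t)$ and $\langle\bar F,\zeta\rangle=-2\pi\langle\bar F,m\rangle$. Any $m$ that puts $\zeta$ outside the cube contributes at least $\pi^2$. This proves (3.4).

For positive integers $j$, we have $\gamma(jt)\le Kj^2\gamma(t)$ and $\Theta(jm)\le j^2\Theta(m)$. At the cost of a constant factor, we may therefore restrict (3.2) and (3.5) to large $t$ and large $|m|$. For large $t$, the minimizer in (3.4) has $|m|\asymp t$ and $\Theta(m)\le K\gamma(t)$. Conversely, let $|m|$ be large. If $\operatorname{dist}(m,\mathbb R\bar\xi)\ge|m|/2$, its term in (3.5) is at least $1/4$. Otherwise $2\pi m$ projects to $\pm t\bar\xi$ with $t\asymp|m|$, and $\gamma(t)\le K\Theta(m)$. $\square$

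We first construct realizations with a low value.

**Theorem 3.1.** *Under Assumption 3.1, for all $k\ge|S|$ and $0<\beta<1$,*

$$
(1-\beta)v_k(\beta)-g\le K\big\{(1-\beta)^{2/3}+\Delta_k\big\}.
$$

*Proof.* For $t,B\ge1$, put $\eta=B^{-2}+\gamma(t)/t^2$. We construct a realization with at most $K_1tB$ states such that

$$
h\,v(\mathcal M,\beta)-g\le K(\eta+hB).\tag{3.6}
$$

This suffices. The minimizer $t$ in (3.2) is $O(\sqrt k)$, so for large $k$ we may take $B=\min\{k/(K_1t),h^{-1/3}\}$. Bounded $k$ are covered by increasing $K$.

If $t>B$, replacing $t$ by $B$ multiplies $\eta$ by at most a constant. We thus assume $t\le B$. We may also assume that $\eta$ is below a small constant $\eta_0$, since otherwise the original chain satisfies (3.6).

*Step 1: an integer counter.* By (3.4), choose $m\in\mathbb Z^d$ such that $\zeta=t\bar\xi-2\pi m$ satisfies $|\zeta|^2+|\langle\bar F,\zeta\rangle|\le K\gamma(t)$. Let $J$ be a large fixed integer, and put

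$$
\delta=\frac{2\pi}{Jt},\qquad a=\frac{32K_2^2}{B^2},\qquad\bar u=\frac{a+\langle\bar F,\zeta\rangle/t}{\delta}.
$$

The constant $K_2$ is specified in Step 2 and does not depend on $J$ or $\eta_0$. Let $\kappa$ be the law on $\{\lfloor\bar u\rfloor,\lfloor\bar u\rfloor+1\}$ with mean $\bar u$. Its variance is at most $|\bar u|$.

On a transition $(x,y)$, we draw $u\sim\kappa$ and add $\iota=Jm(x,y)+u$ to a counter. The rounding error is

$$
\rho=\delta\iota-\bar\xi(x,y)=\delta u-\zeta(x,y)/t.
$$

On every edge, $\mathbb E_\kappa\rho^2\le2\delta^2(\bar u^2+|\bar u|)+2|\zeta|^2/t^2$. Consequently,

$$
\langle F_*,\mathbb E_\kappa\rho\rangle=a,\qquad\mathbb E_\kappa\rho^2\le K\eta,\qquad|\rho|\le2\pi/J+K\sqrt\eta.\tag{3.7}
$$

By the choice of $J$ and $\eta_0$, we can make $\max|\rho|$ as small as needed, and in particular at most one.

*Step 2: confining the counter.* Let $e^{\Psi(s)}$ be the Perron root of $[Cp(y|x)\mathbb E_\kappa e^{s\delta\iota}]$. By (3.1),

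$$
\Psi(s)=\Pi\big((s-1)\bar\xi+\log\mathbb E_\kappa e^{s\rho}\big).
$$

We have $\Pi(\pm\bar\xi/2)>0=\Pi(0)$. Since $\rho$ is uniformly small, $\Psi$ has a critical point $s\in(1/2,3/2)$. Jensen's inequality gives $\Psi(s)\ge sa\ge a/2$. With $\hat b$ the corresponding Perron vector, define the probability kernel

$$
\hat q(y,u|x)=Cp(y|x)\kappa(u)e^{s\delta\iota-\Psi(s)}\hat b(y)/\hat b(x).
$$

The stationary mean of $\delta\iota$ under $\hat q$ is $\Psi'(s)=0$. The Poisson equation therefore provides $\chi:S\to\mathbb R$ such that $Y(x,i)=\delta i+\chi(x)$ is a martingale under $\hat q$, where $i$ is the counter. As $|\rho|\le1$, the probabilities of the edges under $\hat q$ are bounded below by a constant. Thus $\chi$ and the increments of $Y$ are bounded by a constant $K_2$.

The $C^1$ function $\psi(z)=(1-z^2)_+^2$ satisfies $\psi''\ge-4$ almost everywhere. It is convex on each half line of $|z|\ge0.6$, and it exceeds $1/4$ on $|z|\le0.7$. We may assume $K_2/B\le0.1$. Let $Y'$ be the next value of $Y$. Jensen's inequality for $|Y|\ge0.7B$, and Taylor's formula otherwise, give

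$$
\mathbb E^{\hat q}\psi(Y'/B)\ge(1-8K_2^2/B^2)\,\psi(Y/B)\ge e^{-a/2}\psi(Y/B).
$$

On $W_0=\{(x,i)\in S\times\mathbb Z:|Y(x,i)|<B\}$, which has at most $KtB$ elements, define

$$
P\big((x,i),(y,j)\big)=p(y|x)\,\kappa\big(j-i-Jm(x,y)\big).
$$

The positive vector $f(x,i)=e^{s\delta i}\hat b(x)\psi(Y(x,i)/B)$ satisfies $CPf\ge e^{\Psi(s)-a/2}f\ge f$. Hence the spectral radius $\Lambda$ of $P$ is at least $1/C$.

*Step 3: the realization.* Choose $b\ge0$, $b\ne0$, with $Pb=\Lambda b$. Let $W=\{b>0\}$, give $(x,i)$ the label $x$, and let $W_x$ be the part of $W$ with label $x$. Normalize $b$ so that $\max_xb(W_x)=1$, and let $x_1$ attain this maximum. The kernel

$$
q(w'|w)=\frac{P(w,w')b(w')}{\Lambda b(w)}
$$

is stochastic on $W$. Since $\kappa$ has total mass one,

$$
\sum_{w\in W_x}b(w)q(w'|w)\le Cp(\ell w'|x)b(w').\tag{3.8}
$$

For each $x$, add a state $x^\circ$ with label $x$, and put $b(x^\circ)=1-b(W_x)$ and $q(x^\circ|w)=0$. Now $b$ is a probability on each fibre $W_x\cup\{x^\circ\}$. By (3.8), the formula

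$$
\Big(1-\frac{b(W_x)}C\Big)\nu_x(z)=p(\ell z|x)b(z)-\frac1C\sum_{w\in W_x}b(w)q(z|w)
$$

defines a probability $\nu_x$. Set

$$
\tilde p(\cdot|w)=\tfrac1Cq(\cdot|w)+\big(1-\tfrac1C\big)\nu_x\quad(w\in W_x),\qquad\tilde p(\cdot|x^\circ)=\nu_x.
$$

Then $\sum_{\ell z=x}b(z)\tilde p(z'|z)=p(\ell z'|x)b(z')$. Suppose this chain starts with law $b$ on a fibre. By induction, its conditional law given all labels so far is $b$ on the current fibre, and the labels form a $p$-chain.

Finally, add a separate copy of $S$ and start there at $x_0$. This copy moves by $p$, except that a transition into $x_1$ is redirected to $W_{x_1}$ with law $b$. We obtain a realization with at most $|W|+2|S|\le K_1tB$ states.

*Step 4: its value.* Nature uses $\tilde p$ until $W$ is entered, which takes expected time at most $K$. From then on it uses $q\le C\tilde p$. For the moment, count time from the entrance.

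Compare the law of $Z_0$ and the first $n$ pairs $(X_j,u_j)$ with a reference law. Under the reference law, $Z_0$ has the same distribution, $X$ moves by $q_*$, and the $u_j$ are independent with law $\kappa$. The relative entropy is

$$
\mathrm{KL}_n=\mathbb E\log\frac{b(Z_n)}{b(Z_0)}-n\log(C\Lambda)-\mathbb E\Sigma_n\le\log|W|-\mathbb E\Sigma_n.
$$

The inequality holds because $b\le1$ and $-\mathbb E\log b(Z_0)$ is the entropy of $Z_0$. By (3.3) and (3.7), $\Pi(\log\mathbb E_\kappa e^{2\rho})\le K\eta$. The variational inequality for relative entropy therefore gives

$$
2\,\mathbb E\sum_{j=1}^n\rho_j\le\mathrm{KL}_n+K+Kn\eta.
$$

The counter stays in $W_0$, so $|\Sigma_n+\sum_{j=1}^n\rho_j|\le KB$. Also $\log|W|\le KB$, because $t\le B$. Combining these estimates,

$$
-\mathbb E\Sigma_n\le K(B+n\eta).
$$

The steps before the entrance only change $K$. By (3.1) and summation by parts,

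$$
\theta\big(h\,v(\mathcal M,\beta)-g\big)\le-h^2\sum_{n\ge1}\beta^{n-1}\mathbb E\Sigma_n+Kh\le K(hB+\eta).
$$

This is (3.6). $\square$

Next we show that no realization does substantially better. The proof finds an approximate counter inside an arbitrary realization and bounds its entropy from below.

**Theorem 3.2.** *Under Assumption 3.1, there is $\beta_0<1$ such that, for all $k\ge|S|$ and $\beta_0\le\beta<1$,*

$$
(1-\beta)v_k(\beta)-g\ge c\Big\{(1-\beta)^{2/3}+k^{-2}+e^{-K\sqrt{\log k}}\Delta_k\Big\}.
$$

*Proof.* Since $v_k$ is nonincreasing in $k$, it suffices to treat large $k$. Fix a realization with at most $k$ states and value $v$, and an optimal kernel $q$ for nature.

*Step 1: a stationary chain and its potential.* We define a chain on the disjoint union $Z\sqcup S$, where each $x\in S$ is its own label.

- From $z\in Z$, draw $z'\sim q(\cdot|z)$. Move to $z'$ with probability $\beta$, and *reset* to $\ell z'\in S$ with probability $h$.
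- From $x\in S$, draw $y\sim p(\cdot|x)$. Move to $z_0$ if $y=x_0$, and to $y\in S$ otherwise.

The states reachable from $z_0$ form an irreducible chain with at most $2k$ states. From now on, $(Z_n)$ denotes its stationary version and $X_n=\ell(Z_n)$. Put $\epsilon_0=-\mathbb E\Sigma_1$.

A stay in $Z$ has expected length $1/h$ and expected reward $v$. A stay in $S$ has some expected length $l\le K$. By (3.1) and the renewal reward theorem,

$$
\theta(hv-g)=(1+hl)\,\epsilon_0+O(h).\tag{3.9}
$$

From $z_0$, every word of $n$ labels has probability at most $C^n$ times its probability under $p$. To see this, toss the reset coins in advance. The coins and the word determine the stays in $Z$ and in $S$. Each stay in $Z$ starts at $z_0$ and uses $q\le C\tilde p$, so its labels cost at most a factor $C$ per step. The stays in $S$ cost nothing.

Every state is reached from $z_0$ with positive probability. Hence there is $L<\infty$, depending on the chain but not on $n$, such that

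$$
\mathbb P(X_1=y_1,\dots,X_n=y_n\mid X_0=y_0)\le L\prod_{j<n}q_*(y_{j+1}|y_j)e^{-\xi(y_j,y_{j+1})}.
$$

Let $\mathrm{KL}_n$ be the relative entropy of $(X_0,\dots,X_n)$ with respect to the $q_*$-chain with the same initial law. Then

$$
\mathrm{KL}_n\le\log L+n\epsilon_0,\qquad\mathbb Ee^{\Sigma_n}\le L.\tag{3.10}
$$

In particular, $\epsilon_0\ge0$. By the second bound, the transition matrix weighted by $e^\xi$ has Perron root at most one. Write its right Perron vector as $e^\Phi$, and put $M_n=\Sigma_n+\Phi(Z_n)-\Phi(Z_0)$. Then $\mathbb Ee^{M_n}\le1$ and $\mathbb EM_n=-n\epsilon_0$, so

$$
\mathbb E(e^{M_n}-1-M_n)\le n\epsilon_0,\qquad\mathbb E|M_n|\le\sqrt{2n\epsilon_0}+n\epsilon_0.\tag{3.11}
$$

The second estimate uses $|u|\le\sqrt{2(e^u-1-u)}+(e^u-1-u)$.

*Step 2: entropy between two scales.* Let $H$ denote Shannon entropy, and put $H_\sigma=H(\lfloor\Phi(Z_0)/\sigma\rfloor)$. Thus $0\le H_\sigma\le\log(2k)$. For an independent random time $\tau$, let $\mu_x$ be the law of $\Sigma_\tau$ under the $q_*$-chain started at $x$.

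**Claim.** *Suppose that $0\le\tau\le n$, that $n\epsilon_0\le\min\{1,\sigma^2\}$, and that $R\ge2$ is an integer. Suppose also that*

$$
\mu_x\big([j\sigma,(j+1)\sigma)\big)\le\omega(\lfloor j/R\rfloor)\quad\text{for all }x\in S,\ j\in\mathbb Z,
$$

*where $\sum_i\omega(i)\le\Omega$. Then $H_\sigma-H_{R\sigma}\ge\log(1/\Omega)-9$.*

We use the bound

$$
H(G)\le2+\log(1+\mathbb E|G|)\tag{3.12}
$$

for integer valued $G$, which follows by comparison with a geometric law. Let $0=T_0\le T_1\le\dots\le T_N$ have independent increments distributed as $\tau$, independent of the chain. For $s\in\{\sigma,R\sigma\}$, define vectors $U^s$ and $V^s$ by

$$
U^s_j=\lfloor\Phi(Z_{T_j})/s\rfloor\quad(0\le j\le N),\qquad V^s_j=\lfloor(\Sigma_{T_j}-\Sigma_{T_{j-1}})/s\rfloor\quad(1\le j\le N).
$$

The integer $V^s_j+U^s_j-U^s_{j-1}$ has absolute value at most $2+|M_{T_j}-M_{T_{j-1}}|/s$. Its mean absolute value is at most $5$ by (3.11), so its entropy is at most $4$. Therefore

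$$
H(V^s)-4N\le H(U^s)\le H(V^s)+4N+\log(2k).\tag{3.13}
$$

Under the $q_*$-chain, the Markov property bounds the probability of $V^\sigma=(j_1,\dots,j_N)$ by $\prod_i\omega(\lfloor j_i/R\rfloor)$. By (3.10) and data processing, the true law of $V^\sigma$ has relative entropy at most $\log L+N$ with respect to this law. Hence, using Gibbs' inequality in the second line,

$$
\begin{aligned}
H(V^\sigma)&\ge-\mathbb E\log\prod_{j=1}^N\omega(V_j^{R\sigma})-\log L-N\\
&\ge H(V^{R\sigma})+N\log(1/\Omega)-\log L-N.
\end{aligned}
$$

On the other hand, $U_j^{R\sigma}$ is a function of $U_j^\sigma$. Subadditivity and stationarity give

$$
H(U^\sigma)-H(U^{R\sigma})=H(U^\sigma\mid U^{R\sigma})\le(N+1)(H_\sigma-H_{R\sigma}).
$$

Combine these two estimates with (3.13), divide by $N$, and let $N\to\infty$. This proves the claim.

To apply it, let $\tau$ be a sum of $n'$ independent variables uniform on $\{0,\dots,T-1\}$. The characteristic function of $\mu_x$ is

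$$
\hat\mu_x(t)=\Big[\Big(\frac1T\sum_{j<T}Q_t^j\Big)^{n'}\mathbf 1\Big](x).
$$

Summing the geometric series and using Cramer's rule gives

$$
|\hat\mu_x(t)|\le\min\Big\{1,\frac K{T\gamma(t)}\Big\}^{n'}.\tag{3.14}
$$

The Fejér kernel $\varphi(u)=(\sin(u/2)/(u/2))^2=\int(1-|t|)_+e^{itu}\,dt$ is nonnegative and exceeds $1/2$ on $[-1,1]$. Thus

$$
\mu_x\big([y,y+\sigma)\big)\le2\sigma\int(1-\sigma|t|)_+\,e^{-ity}\hat\mu_x(t)\,dt.\tag{3.15}
$$

*Step 3: the terms $k^{-2}$ and $h^{2/3}$.* We bound $\epsilon_0$ from below, and may assume $\epsilon_0\le1$. Fix a constant $\sigma_0\ge1$ such that $\gamma(t)\ge ct^2$ for $|t|\le1/\sigma_0$. Let $\epsilon\in(0,1]$ with $\epsilon\ge\epsilon_0$, and take $n'=1$ and $T=\lfloor1/\epsilon\rfloor$.

By (3.14) and (3.15), every interval of length $\sigma_0$ has $\mu_x$-mass at most $K\sqrt\epsilon$. Choose $R$ so large that all $\mu_x$ are supported in $(-R\sigma_0,R\sigma_0)$. The claim applies with $\omega=K\sqrt\epsilon\,\mathbf 1_{\{-1,0\}}$ and gives

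$$
H_{\sigma_0}\ge\tfrac12\log(1/\epsilon)-K.\tag{3.16}
$$

Since $H_{\sigma_0}\le\log(2k)$, it follows that $\epsilon_0\ge ck^{-2}$. In particular, we may take $\epsilon=\epsilon_0$.

Let $\Gamma=\min_x|\Phi(Z_0)-\Phi(x)|$, where $x$ runs over the states of the chain that lie in $S$. Thus $\Gamma=0$ if $Z_0\in S$. Otherwise a reset occurs with probability $h$, and then $|M_1|\ge\Gamma-K$. Since $e^u-1-u\ge(|u|-1)_+$, (3.11) gives

$$
\epsilon_0\ge h(\mathbb E\Gamma-K).
$$

The integer $\lfloor\Phi(Z_0)/\sigma_0\rfloor$ is determined by a minimizing $x$ and an offset of size at most $1+\Gamma$. By (3.12), $H_{\sigma_0}\le K+\log(1+\mathbb E\Gamma)$. Together with (3.16), this yields $\epsilon_0+Kh\ge ch\,\epsilon_0^{-1/2}$. Hence $\epsilon_0\ge ch^{2/3}$. For small $h$, the error term in (3.9) is therefore at most $\epsilon_0/2$, and

$$
\theta(hv-g)\ge\epsilon_0/2.\tag{3.17}
$$

*Step 4: the term $\Delta_k$.* If $\gamma$ has a positive zero, Lemma 3.1 gives $\Delta_k\asymp k^{-2}$, and Step 3 suffices. Otherwise, $\gamma(t)\ge ct^2$ on $[0,1]$. For a constant $a>1$ to be chosen, put

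$$
R=\big\lceil e^{\sqrt{\log k}}\big\rceil,\qquad t_0=\sqrt{\Delta_k}\,R^{-a},\qquad t_j=t_0R^j.
$$

Let $J$ be the largest index with $t_J\le k\sqrt{\Delta_k/2}$. By (3.2), $\gamma(t)\ge\Delta_kt^2/2$ for $1\le t\le t_J$. Consequently,

$$
\gamma(t)\ge c\,t_0^2\max\{1,t^2\}\qquad(t_0\le|t|\le t_J).\tag{3.18}
$$

Suppose, for a contradiction, that $\epsilon_0\le t_0^2R^{-4}$. Fix $1\le j\le J$, and take

$$
\sigma=1/t_j,\qquad w=R\sigma,\qquad T=\big\lfloor R^3\min\{1,\sigma^2\}/t_0^2\big\rfloor,\qquad n'=R.
$$

Then $\tau\le RT$ and $RT\epsilon_0\le\min\{1,\sigma^2\}$, as the claim requires. For large $k$, (3.18) and the boundedness of $\gamma$ give $T\ge1$ and $T\gamma(t)\ge cR$ on the band $1/w\le|t|\le1/\sigma$. By (3.14), $|\hat\mu_x|\le2^{-R}$ on this band.

Outside the band, the multiplier $(1-\sigma|t|)_+$ in (3.15) agrees with

$$
(2-2/R)(1-w|t|/2)_+-(1-2/R)(1-w|t|)_+.
$$

On the band, the two differ by at most one. Both triangular functions have nonnegative Fourier transforms, so we may discard the subtracted one and obtain

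$$
\mu_x\big([y,y+\sigma)\big)\le\frac8R\int\varphi\Big(\frac{2(u-y)}w\Big)\mu_x(du)+4\cdot2^{-R}.
$$

For $y\in[iw,(i+1)w)$, the integrand is at most $K/(1+(u/w-i)^2)$. We may therefore take

$$
\omega(i)=\frac KR\sum_{x\in S}\int\frac{\mu_x(du)}{1+(u/w-i)^2}+4\cdot2^{-R}
$$

when $[iw,(i+1)w)$ meets the support of some $\mu_x$, and $\omega(i)=0$ otherwise. The number of such intervals is at most $KT/\sigma+2\le Kk^2R^{2a+3}$, which is below $k^3$ for large $k$. Since $2^{-R}$ decays faster than any power of $k$, we get $\sum_i\omega(i)\le K/R$.

For large $k$, the claim now gives

$$
H_{1/t_j}-H_{1/t_{j-1}}\ge\log R-K_3,
$$

where $K_3$ does not depend on $a$. By the choice of $J$, we have $J\log R\ge\log k+(a-1)\log R-1$ and $J\le\log R+a$. Summing over $j$,

$$
\log(2k)\ge\log k+(a-1-K_3)\log R-1-aK_3.
$$

With $a=K_3+2$, this is false for large $k$. Hence $\epsilon_0>\Delta_kR^{-2a-4}$. Step 3 and (3.17) complete the proof. $\square$

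**Remark 3.1.** The two theorems match up to constants in $\beta$. They also match up to constants in $k$ when $\Delta_k\asymp k^{-2}$. In general they differ by the factor $e^{K\sqrt{\log k}}=k^{o(1)}$, and we do not know whether it can be removed.

It remains to evaluate $\Delta_k$.

**Theorem 3.3.** *Fix a strongly connected graph $(S,E)$ and a radius $C>1$, and consider the pairs $(p,r)$ with transition set $E$ that satisfy Assumption 3.1. If $\bar\xi$ is proportional to an integer vector, then $\Delta_k\asymp k^{-2}$. For Lebesgue almost every such pair,*

$$
\Delta_k=k^{-\frac{2d+2}{2d+1}+o(1)},\qquad d=|E|-|S|+1.
$$

*Proof.* In the first case $\Theta$ vanishes at a nonzero integer vector, and (3.5) applies. For the second statement, consider the condition

$$
\inf_{m\in\mathbb Z^d\setminus\{0\}}|m|^s\,\Theta(m)>0\quad\text{for every }s>2/d.\tag{3.19}
$$

Under (3.19), formula (3.5) bounds $\Delta_k$ below by a positive multiple of $k^{-2(2+s)/(4+s)}$. Letting $s\downarrow2/d$ gives the required lower bound.

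For the upper bound, let $N=k^{d/(2d+1)}$. Consider the closed centered box with half sides $N$ along $\bar\xi$, $N^{-2/d}$ along $\bar F$, and $N^{-1/d}$ in the other $d-2$ orthogonal directions. Its volume is $2^d$, so by Minkowski's theorem it contains an integer vector $m\ne0$. We have $|m|\le KN$ and $\Theta(m)\le KN^{-2/d}$, and (3.19) forces $|m|\ge N^{1-o(1)}$. Substituting in (3.5) gives the upper bound.

We show that (3.19) holds almost everywhere. It depends only on the orthonormal pair of directions of $\bar\xi$ and $\bar F$. For a uniformly distributed pair, the event $\Theta(m)\le|m|^{-s}$ has probability

$$
O\big(|m|^{-(d-2)(1+s/2)-(1+s)}\big)=O\big(|m|^{-(d-1)-sd/2}\big).
$$

This is summable over $\mathbb Z^d\setminus\{0\}$ when $s>2/d$. Also, almost surely $\Theta(m)\ne0$ for all $m\ne0$. By the Borel–Cantelli lemma, almost every pair of directions satisfies (3.19).

To transfer this to $(p,r)$, we recover the model from the directions. A measure on $E$ with equal marginals is a linear function of its values outside the tree. The direction of $\bar F$ therefore determines $F_*$ and $q_*$ smoothly, on an open set of directions. Since $q_*e^{-\xi}=Cp$, the length of $\bar\xi$ is determined by $\Pi(-\bar\xi)=\log C$. By convexity, this equation has a unique and simple positive root, so the length is smooth as well. The kernel $p$ is obtained by normalizing $[q_*e^{-\bar\xi}]$ with its Perron root and vector. Finally, $r$ equals $g-\bar\xi/\theta$ plus a coboundary.

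Thus $(p,r)$ is a smooth function of the pair of directions, $\theta$, $g$ and a coboundary. These parameters have dimension

$$
(2d-3)+2+(|S|-1)=2|E|-|S|,
$$

which is also the dimension of the space of pairs $(p,r)$. A smooth map between manifolds of equal dimension sends null sets to null sets. $\square$

We close with the two state chain of [13], where the exponent depends on the arithmetic of the radius.

**Example 3.1.** Let $S=\{0,1\}$, $p(y|x)=1/2$, $r(0,\cdot)=-2$, $r(1,\cdot)=0$ and $1<C<2$. On these two states, nature moves to $0$ with probability $C/2$, so the normalized robust value tends to $-C$ as $\beta\uparrow1$. In contrast, $g=-2\alpha$, where $\alpha=q_*(0|x)\in(1/2,1)$ solves

$$
2\alpha^\alpha(1-\alpha)^{1-\alpha}=C.
$$

Take the edge $01$ as the tree, and order the other edges as $00,10,11$. Then

$$
\bar\xi=2\theta\,(1-\alpha,\ 1-2\alpha,\ -\alpha),\qquad\bar F=\big(\alpha^2,\ \alpha(1-\alpha),\ (1-\alpha)^2\big).
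$$

Integer vectors with $\Theta(m)\ge c$ contribute at least a constant times $1/k$ to (3.5). This includes all those off the plane $m_2=m_1+m_3$, which contains $\bar\xi$. On that plane, write

$$
m=(j-i,\ j-2i,\ -i)=\frac j{2\theta}\bar\xi+(j\alpha-i)(1,2,1).
$$

Then $\Theta(m)\asymp|j\alpha-i|+|j\alpha-i|^2$. With $\|\cdot\|$ the distance to the nearest integer, we obtain

$$
\Delta_k\asymp\min_{j\ge1}\Big\{\frac{j^2}{k^2}+\frac{\|j\alpha\|}{j^2}\Big\}.
$$

(i) If $\alpha$ is rational, then $\Delta_k\asymp k^{-2}$. For instance, $C=2^{5/3}/3\approx1.058$ gives $\alpha=2/3$, and for $\beta$ near one,

$$
(1-\beta)v_k(\beta)+\tfrac43\asymp(1-\beta)^{2/3}+k^{-2}.
$$

(ii) If $\|j\alpha\|\ge j^{-1-o(1)}$, then $\Delta_k=k^{-6/5+o(1)}$. The lower bound is immediate, and the upper bound follows from Dirichlet's theorem with $j\le k^{2/5}$. This case covers almost every $C\in(1,2)$. It includes $\alpha=1/\sqrt2$, for which $C\approx1.092$.

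(iii) If $\alpha$ is a Liouville number, there are fractions $i_0/j_0$ with $\varepsilon=|\alpha-i_0/j_0|\to0$ and $j_0=\varepsilon^{-o(1)}$. Along $k=\lfloor\varepsilon^{-1/2}\rfloor$, the choice $j=j_0$ gives $\Delta_k=k^{-2+o(1)}$. Along $k=\lfloor\varepsilon^{-2}\rfloor$, we have $\Delta_k=k^{-1+o(1)}$. Indeed, if $j\le1/(2j_0\varepsilon)$, then $\|j\alpha\|/j^2\ge\varepsilon/j\ge\varepsilon^2$. For larger $j$, we have $j^2/k^2\ge\varepsilon^2/(4j_0^2)$. Hence neither exponent in $k^{-2}\le\Delta_k\le K/k$ can be improved, even for a single model.
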